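# Sample Average Approximation for Portfolio Optimization under CVaR constraint at almost every confidence level

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how an allocation problem with a Conditional Value-at-Risk (CVaR) constraint depends on the confidence level. Let the returns have a bounded density with mild tail decay, which need be neither continuous nor positive. We prove that, at almost every level, the optimal portfolio is unique and its Sample Average Approximation (SAA) converges at rate $\sqrt N$ with an explicit limit law. The levels at which uniqueness fails have Hausdorff dimension at most $1/2$, whatever the number of business lines, and we determine exactly which sets can consist of such levels. For unbounded densities, these levels are negligible with two lines but can have nearly full measure with three.

## 1 Introduction

A (re)insurer that allocates its capital by simulation needs two guarantees: the target portfolio must be well defined, and the simulated portfolio must be close to it. Both are usually derived from regularity of the loss distribution at the optimum. This is hard to check, because the optimum is unknown and a modelled density may have jumps and holes. The confidence level $\alpha$, typically $0.99$ or $0.995$, is treated as a constant in such results. We let it vary and ask the following question. *Once the law of the returns, the loss, the bounds and the capital are fixed, at how many levels can the problem be ill-posed?*

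We use the model of Lelong, Maume-Deschamps and Thevenot [11]. The returns of $d\ge2$ business lines form an integrable random vector $X$. A portfolio is a vector $\gamma$ in a box $\Gamma=\prod_i[\gamma_i^{low},\gamma_i^{up}]\subset\mathbb R_+^d$ with non-empty interior. Write $C_\alpha(\gamma)=CVaR_\alpha(-\gamma^TX)$. Given a capital limit $K>0$ and a loss $L$, the problem is

$$v_\alpha:=\min_{\gamma\in\Gamma}\ \ell(\gamma)\quad\text{s.t.}\quad C_\alpha(\gamma)\le K,\qquad\text{where }\ell(\gamma)=\mathbb E\,L(\gamma,X).\tag{1.1}$$

In [11], the SAA method is shown to be consistent, a central limit theorem is stated for the optimal value, and Gaussian fluctuations of the weights are observed numerically. Theorems 3.10 and 3.11 of [11] also assert uniqueness as soon as every $\gamma^TX$ has a density and the constraint binds. This fails in general (Section 4.2). The proof uses that the boundary of the tail event meets the interior of the support of $X$, which need not be true.

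Limit theorems for the weights are known in related formulations. El Karoui, Lim and Vahn [6] assume a $C^2$ density and a unique minimizer. The closest result is that of Zhou and Yuan [18], for spectral risk measures under estimated linear constraints. They assume that every portfolio return has a positive continuous density and continuous conditional moments. They also assume uniqueness, linear independence of the active constraints and positive curvature at the optimum. Generic uniqueness has been proved in discrete settings: with respect to the vector of expected returns for finitely many scenarios [8], and with respect to the level for the Poisson limit of extremal quantile regression [5].

We show that, for a bounded density with mild tail decay, uniqueness of the solution, uniqueness of the multiplier, second-order differentiability and positive curvature all hold automatically at almost every level. For a single line, this comes down to the almost everywhere differentiability of a quantile function. With several lines, the optimal portfolio moves with $\alpha$ and could follow the holes of the density. Sard's theorem does not exclude this, since it needs smoothness [17], and we show that it does happen for unbounded densities. Our main tool is a quantity that is monotone along the optimal portfolios. It plays the role of the fitted value at the mean covariate in quantile regression, whose monotonicity is due to Bassett and Koenker [1].

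Section 2 sets up the problem. Section 3 contains the results on uniqueness (Theorems 3.3 and 3.4) and on the convergence rate (Theorems 3.8 and 3.9). Section 4 constructs the examples that show their sharpness. Two proofs are deferred to the appendix.

## 2 Optimization with CVaR constraint

### 2.1 An equivalent setting

Throughout the paper, $L(\cdot,X)$ is a.s. convex on $\mathbb R^d$, each $L(\gamma,X)$ is integrable, and the following property holds.

- **(H1)** For every $\gamma\ne0$, the variable $\gamma^TX$ has a density.

Put $Y=-(X,1)\in\mathbb R^{d+1}$. For $u=(\gamma,\zeta)$ we have $u^TY=-\gamma^TX-\zeta$, and we define

$$G_\alpha(u,X)=\zeta+\frac{(u^TY)^+}{1-\alpha},\qquad g_\alpha(u)=\mathbb E\,G_\alpha(u,X),\qquad A(u)=\{u^TY>0\}.$$

We call $A(u)$ the tail event. The function $g_\alpha$ is convex and positively homogeneous, and it is differentiable where $\gamma\neq0$. Since $C_\alpha(\gamma)=\min_\zeta g_\alpha(\gamma,\zeta)$ [13], Problem (1.1) is equivalent [9] to

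$$\min_{u\in\Gamma\times\mathbb R}\ \ell(\gamma)\quad\text{s.t.}\quad g_\alpha(u)\le K.\tag{2.1}$$

As in [11], we consider the levels at which the constraint is strictly feasible and binding:

$$I=\Big\{\alpha\in(0,1):\ \min_\Gamma C_\alpha<K<\min_{\arg\min_\Gamma\ell}C_\alpha\Big\}.$$

Both minima are continuous and non-decreasing in $\alpha$, so $I$ is an open interval. Let $S_\alpha$ be the solution set of (2.1), which is convex and non-empty. Let $\Lambda_\alpha$ be the set of Lagrange multipliers of the capital constraint. Every $u\in S_\alpha$ minimizes $\ell+\lambda g_\alpha$ on $\Gamma\times\mathbb R$, for every $\lambda\in\Lambda_\alpha$.

**Lemma 2.1.** *Let $\alpha\in I$ and $u=(\gamma,\zeta)\in S_\alpha$. Then $\emptyset\ne\Lambda_\alpha\subset(0,\infty)$ and*

$$C_\alpha(\gamma)=g_\alpha(u)=K,\qquad \mathbb P(A(u))=1-\alpha,\qquad 0<K-\zeta\le\frac{|\gamma|\,\mathbb E|X|}{\alpha(1-\alpha)}.$$

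*Proof.* A multiplier exists by Slater's condition. If it were zero, $\gamma$ would be a feasible minimizer of $\ell$ on $\Gamma$, which is excluded. Hence $g_\alpha(u)=K$ and $\zeta$ minimizes $g_\alpha(\gamma,\cdot)$. It follows that $C_\alpha(\gamma)=K$, that $\gamma\ne0$ and that $\mathbb P(A(u))=1-\alpha$. The last claim follows from
$$K=\mathbb E(-\gamma^TX\mid A(u))>\zeta\ge\mathbb E(-\gamma^TX\mid A(u)^c).\qquad\square$$

### 2.2 Sample Average Approximation

Let $\ell_N$ and $g_N$ be the averages of $L(\cdot,X^{(j)})$ and $G_\alpha(\cdot,X^{(j)})$ over $N$ independent copies of $X$. The SAA problem is

$$v_N:=\min_{u\in\Gamma\times\mathbb R}\ \ell_N(\gamma)\quad\text{s.t.}\quad g_N(u)\le K.\tag{2.2}$$

For $\alpha\in I$, its feasible set is compact, and it is non-empty with probability tending to one. We denote by $u_N$ any measurable choice of solution.

## 3 Main results

### 3.1 Comparison of two confidence levels

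To $u\in S_\alpha$ and $\lambda\in\Lambda_\alpha$ we associate the positive numbers

$$\tau=\frac{1-\alpha}{\lambda},\qquad \kappa=\tau(K-\zeta)=\frac{\mathbb E(u^TY)^+}{\lambda}.$$

Thus $\kappa$ is the expected loss in excess of the Value-at-Risk, divided by the shadow price of capital. The next inequality shows that $\kappa$ decreases with the level and that it controls the motion of the tail event.

**Proposition 3.1.** *Let $\alpha,\alpha'\in I$, possibly equal, with solutions $u,u'$, multipliers $\lambda,\lambda'$ and tail events $A,A'$. Then*

$$\mathbb E\big[(\tau|u^TY|+\tau'|u'^TY|)\,\mathbf 1_{A\triangle A'}\big]\le(\alpha'-\alpha)(\kappa-\kappa').\tag{3.1}$$

*Proof.* The point $u$ minimizes $\ell+\lambda g_\alpha$ on the segment $[u,u']$. By convexity of $\ell$,
$$\ell(\gamma')-\ell(\gamma)+\lambda\nabla g_\alpha(u)^T(u'-u)\ge0.$$
We have $\nabla g_\alpha(u)^Tu=K$ and $\nabla g_\alpha(u)^Tu'=\zeta'+(1-\alpha)^{-1}\mathbb E[u'^TY\mathbf 1_A]$. Moreover, $g_{\alpha'}(u')=K$ gives
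$$\mathbb E[u'^TY\mathbf 1_A]=(1-\alpha')(K-\zeta')-\mathbb E[|u'^TY|\mathbf 1_{A\triangle A'}].$$
Substituting and multiplying by $\tau$, we obtain
$$\mathbb E[|u'^TY|\mathbf 1_{A\triangle A'}]\le\tau\big(\ell(\gamma')-\ell(\gamma)\big)+(\alpha-\alpha')(K-\zeta').$$
Multiply this inequality by $\tau'$, multiply the symmetric inequality by $\tau$, and add. The terms in $\ell$ cancel and (3.1) remains. $\square$

For each $\alpha\in I$, choose $u_\alpha=(\gamma_\alpha,\zeta_\alpha)\in S_\alpha$ and $\lambda_\alpha\in\Lambda_\alpha$. Write

$$w_\alpha=(\theta_\alpha,t_\alpha)=u_\alpha/|\gamma_\alpha|,\qquad \phi_\alpha=w_\alpha^TY,\qquad A_\alpha=A(u_\alpha).$$

Then $|\phi_\alpha|$ is the distance from $X$ to the hyperplane $H_\alpha=\{x:\theta_\alpha^Tx+t_\alpha=0\}$. By (3.1), the resulting function $\kappa(\alpha)$ is strictly decreasing.

**Lemma 3.2.** *For every compact interval $J\subset I$, there is a constant $c_J$ such that, for $\alpha,\alpha'\in J$ and $\Delta=|\kappa(\alpha)-\kappa(\alpha')|$,*

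$$\mathbb E\big[(|\phi_\alpha|+|\phi_{\alpha'}|)\mathbf 1_{A_\alpha\triangle A_{\alpha'}}\big]\le c_J|\alpha-\alpha'|\,\Delta,\tag{3.2}$$

$$\mathbb P\big(|\phi_\alpha|+|\phi_{\alpha'}|\le2c_J\Delta\big)\ge|\alpha-\alpha'|/2.\tag{3.3}$$

*Proof.* By Lemma 2.1, $\tau|\gamma_\alpha|\ge\alpha(1-\alpha)\kappa(\alpha)/\mathbb E|X|$, which is bounded below on $J$. So (3.1) gives (3.2). Since $\mathbb P(A_\alpha\triangle A_{\alpha'})\ge|\alpha-\alpha'|$, Markov's inequality then gives (3.3). $\square$

### 3.2 Uniqueness Condition

Let $\mathcal E$ be the set of $\alpha\in I$ for which $S_\alpha$ has more than one point. We shall use the two-dimensional analogue of (H1), with a bound.

- **(H2)** For all linearly independent $\gamma,\gamma'$, the pair $(\gamma^TX,\gamma'^TX)$ has a bounded density.

Call a set $F\subset\mathbb R$ *thin* if the sums $\sum_i\sqrt{\alpha_i-\alpha_{i-1}}$ are bounded over all finite increasing sequences in $F$. The closure of a thin set is thin. A compact set is thin exactly when it is Lebesgue-null and the square roots of the lengths of its gaps are summable. Such sets were studied in [4], and they describe the critical values of $C^2$ functions of one variable [3].

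A thin set contains $O(\varepsilon^{-1/2})$ points at mutual distance at least $\varepsilon$, so its Hausdorff dimension is at most $1/2$. The Cantor sets of ratio $\rho<1/4$ are thin, and their dimensions tend to $1/2$ as $\rho\to1/4$.

**Theorem 3.3.**

*(i) If (H2) holds, then $\mathcal E$ is a countable union of thin sets. In particular, its Hausdorff dimension is at most $1/2$.*

*(ii) Conversely, let $d\ge2$ and $\alpha_0\in(0,1)$, and let $F\subset[\alpha_0,1)$ be a countable union of thin sets. There is a problem (1.1) with $L=-\gamma^TX$ and $[\alpha_0,1)\subset I$ whose optimal portfolio is non-unique at every $\alpha\in F$. The vector $X$ can be taken uniform on a bounded set, with connected support.*

**Theorem 3.4.** *Assume only that $X$ has a density.*

*(i) In every dimension, there is no non-trivial subinterval of $I$ on which uniqueness fails almost everywhere.*

*(ii) If $d=2$, then $\mathcal E$ is Lebesgue-null.*

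*(iii) For every $d\ge3$ and $\varepsilon>0$, there is a problem (1.1), with $L=-\gamma^TX$ and $X$ bounded with a density, whose optimal portfolio is non-unique on a set of levels of measure at least $1-\varepsilon$.*

Theorems 3.3(ii) and 3.4(iii) are proved in Section 4, and Theorem 3.4(ii) in the appendix. The other parts rely on one more lemma. For $\alpha\in\mathcal E$, we now take $u_\alpha$ to be the midpoint of two distinct solutions $u^0,u^1$.

**Lemma 3.5.** *Let $B$ be an event such that the measure $\mathbb P(B,(\gamma^TX,\gamma'^TX)\in\cdot\,)$ has a bounded density for all linearly independent $\gamma,\gamma'$. For each $\alpha\in\mathcal E$, there is a constant $c$ such that $\mathbb P(B,|\phi_\alpha|\le r)\le cr^2$ for all $r>0$.*

*Proof.* Proposition 3.1 with $\alpha=\alpha'$ gives $A(u^0)=A(u^1)$ a.s. Therefore
$$2|u_\alpha^TY|=|(u^0)^TY|+|(u^1)^TY|\quad\text{a.s.}\tag{3.4}$$
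If $\gamma^0=\gamma^1$, the right-hand side is at least $|\zeta^0-\zeta^1|>0$ and the claim is clear. Otherwise $\gamma^0$ and $\gamma^1$ are linearly independent, because they lie in $\mathbb R_+^d$ and have the same CVaR $K>0$. By (3.4), the event $\{|\phi_\alpha|\le r\}$ then confines $((\gamma^0)^TX,(\gamma^1)^TX)$ to a square of side $4|\gamma_\alpha|r$. $\square$

*Proof of Theorem 3.3(i).* Let $J\subset I$ be a compact interval and $\alpha\in\mathcal E\cap J$. By (3.3) and Lemma 3.5 with $B$ the sure event, there is an integer $n$ such that
$$\sqrt{|\alpha-\alpha'|}\le n\,|\kappa(\alpha)-\kappa(\alpha')|\qquad\text{for all }\alpha'\in J.$$
For fixed $J$ and $n$, the levels $\alpha$ with this property form a thin set, because $\kappa$ is monotone and bounded on $J$. Countably many pairs $(J,n)$ cover $\mathcal E$. $\square$

*Proof of Theorem 3.4(i).* Suppose that almost every point of $J=[\alpha_1,\alpha_2]\subset I$ belongs to $\mathcal E$, with $\alpha_1<\alpha_2$. Let $f$ be the density of $X$. Fix $M>0$ and put
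$$B=\{|X|\le M,\ f(X)\le M\},\qquad m(\alpha)=\mathbb P(A_\alpha\cap B).$$
By (3.2), for every $r>0$,
$$|m(\alpha)-m(\alpha')|\le\mathbb P(B,|\phi_\alpha|\le r)+c_J|\alpha-\alpha'|\,\Delta/r.\tag{3.5}$$
The first term is $O(r)$, uniformly in $\alpha$. Optimizing in $r$ gives $|m(\alpha)-m(\alpha')|=O(\sqrt{|\alpha-\alpha'|\Delta})$. By the Cauchy–Schwarz inequality and the monotonicity of $\kappa$, the function $m$ is absolutely continuous on $J$.

Now let $\alpha\in\mathcal E$ be a point where $\kappa$ is differentiable. By Lemma 3.5, the first term in (3.5) is $O(r^2)$. Taking $r=|\alpha-\alpha'|^{2/3}$ shows that $m'(\alpha)=0$. Hence $m'=0$ almost everywhere and $m(\alpha_1)=m(\alpha_2)$. Letting $M\to\infty$ gives $1-\alpha_1=1-\alpha_2$, a contradiction. $\square$

**Remark 3.6.** The set $\mathcal E$ is still null if the densities in (H2) are only square integrable. In that case the probability in Lemma 3.5 is $o(r)$, so by (3.3) the function $\kappa$ is not differentiable at any point of $\mathcal E$. We do not know the critical integrability exponent for $d\ge3$.

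### 3.3 Convergence rate

We add two assumptions.

- **(H3)** $X$ has a locally bounded density $f$. There are $C,\eta>0$ such that $\mathbb E[|Y|^{2+\eta}\mathbf 1_{\{|\theta^TX-t|\le r\}}]\le Cr$ for all unit vectors $\theta$, all $t\in\mathbb R$ and all $r>0$.
- **(H4)** $|X|$ and each $L(\gamma,X)$ are square integrable, and $\ell$ is of class $C^2$.

**Remark 3.7.** Assumptions (H2), (H3) and $\mathbb E|X|^2<\infty$ hold whenever $f(x)\le C\prod_i(1+|x_i|)^{-3-\eta'}$ for some $\eta'>0$. To see this, use $|Y|\le\prod_i(1+|X_i|)$ and integrate first in one or two coordinates along which the projection is non-degenerate. This covers every bounded density with bounded support, the non-degenerate Gaussian laws, and the independent Pareto, log-normal and normal lines simulated in [11].

**Theorem 3.8.** *Under (H3), the following holds for almost every $\alpha\in I$. The sets $S_\alpha=\{u_\alpha\}$ and $\Lambda_\alpha=\{\lambda_\alpha\}$ are singletons. For every $z\in\mathbb R^{d+1}$, as $\varepsilon\downarrow0$,*

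$$g_\alpha(u_\alpha+\varepsilon z)=K+\varepsilon\nabla g_\alpha(u_\alpha)^Tz+\tfrac12\varepsilon^2z^TQ_\alpha z+o(\varepsilon^2),$$

*where, with $y=-(x,1)$ and $\sigma$ the surface measure on $H_\alpha$,*

$$Q_\alpha=\frac1{(1-\alpha)|\gamma_\alpha|}\int_{H_\alpha}yy^Tf(x)\,d\sigma(x).$$

*The kernel of $Q_\alpha$ is exactly $\mathbb Ru_\alpha$.*

The kernel cannot be smaller, since $g_\alpha$ is homogeneous. The formula for $Q_\alpha$ is known under continuity assumptions (see [16] and [18, Theorem 3.1]). The new point is that it holds, and is non-degenerate, without them. The proof is in the appendix.

Fix a level as in Theorem 3.8 and drop the index $\alpha$. Regard $\ell$ and $L$ as functions of $u$. Let $\mathcal T$ be the tangent cone of $\Gamma\times\mathbb R$ at $u$, and put

$$a=\nabla g(u),\qquad n=\nabla\ell(u)+\lambda a,\qquad \mathcal C=\mathcal T\cap n^\perp,\qquad M=\nabla^2\ell(u)+\lambda Q.$$

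Let $(\xi_0,\xi)$ be a centred Gaussian vector with the same covariance as $\big(G(u,X),\ \nabla L(u,X)+\lambda\nabla G(u,X)\big)$.

**Theorem 3.9.** *Under (H3) and (H4), for almost every $\alpha\in I$,*

$$\sqrt N\,(u_N-u)\xrightarrow{\mathcal D}z^*:=\arg\min\Big\{\xi^Tz+\tfrac12z^TMz:\ z\in\mathcal C,\ a^Tz+\xi_0=0\Big\},$$

$$\sqrt N\,(v_N-v)\xrightarrow{\mathcal D}\mathcal N\big(0,\ \mathbb V\mathrm{ar}(L(u,X)+\lambda G(u,X))\big).$$

*The vector $z^*$ is Gaussian if $n_i\ne0$ for every line $i$ at one of its bounds, and in particular if no bound is reached.*

*Proof.* We deduce the result from Theorem 3.8 by the classical convexity method [12, 15]. We give the details because $g$ need not be $C^2$ near $u$.

*The limit problem.* A number $\lambda'>0$ is a multiplier exactly when $(\nabla\ell(u)+\lambda'a)^Tz\ge0$ on $\mathcal T$. The cone $\mathcal T$ has finitely many generators, and each either lies in $\mathcal C$ or satisfies $n^Tz>0$. If $a^Tz$ kept a constant weak sign on $\mathcal C$, one of $\lambda\pm\varepsilon$ would be a second multiplier for small $\varepsilon$ (compare [10]). So there are $z_\pm\in\mathcal C$ with $a^Tz_\pm=\pm1$, and the limit problem is feasible.

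Since $a^Tu=K\ne0$, the matrix $M$ is positive definite on $a^\perp$. Hence $z^*$ exists and is unique. Under the last condition of the theorem, $\mathcal C$ is a linear subspace, so $z^*$ is linear in $(\xi_0,\xi)$.

*Local expansion.* Let $\Phi$ be $L$ or $G$. It is convex and its mean is differentiable at $u$, so it is a.s. differentiable at $u$. The non-negative variable
$$\varepsilon^{-1}\big(\Phi(u+\varepsilon z,X)-\Phi(u,X)\big)-\nabla\Phi(u,X)^Tz$$
decreases to $0$ as $\varepsilon\downarrow0$. It is square integrable by (H4) and convexity, so its variance tends to $0$. Define
$$h_N(z)=\sqrt N\big(g_N(u+z/\sqrt N)-K\big),$$
$$q_N(z)=N\big[(\ell_N+\lambda g_N)(u+z/\sqrt N)-(\ell_N+\lambda g_N)(u)\big]-\sqrt N\,n^Tz.$$
Taking $\varepsilon=N^{-1/2}$ and using Theorem 3.8 for the means, we obtain
$$h_N(z)=\xi_{0,N}+a^Tz+o_{\mathbb P}(1),\qquad q_N(z)=\xi_N^Tz+\tfrac12z^TMz+o_{\mathbb P}(1),$$
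where $(\xi_{0,N},\xi_N)\to(\xi_0,\xi)$ in law by the central limit theorem. Pointwise convergence in probability of convex functions is locally uniform [12]. Thus $(h_N,q_N)$ converges in law, for locally uniform convergence, to $h(z)=\xi_0+a^Tz$ and $q(z)=\xi^Tz+\frac12z^TMz$. By Skorokhod's representation theorem, we may assume that this convergence is almost sure.

*Convergence of the minimizers.* The vector $z_N=\sqrt N(u_N-u)$ minimizes the convex function
$$J_N(z)=q_N(z)+\sqrt N\big(n^Tz-\lambda h_N(z)\big)=N\big(\ell_N(u+z/\sqrt N)-\ell_N(u)\big)-\lambda\sqrt N\,h_N(0)$$
over the set of $z\in\sqrt N(\Gamma\times\mathbb R-u)$ with $h_N(z)\le0$. On this set, both $n^Tz$ and $-\lambda h_N(z)$ are non-negative.

The intermediate value theorem on the segments $[z^*+\varepsilon z_-,z^*+\varepsilon z_+]$ gives points $\bar z_N\in\mathcal C$ with $\bar z_N\to z^*$ and $h_N(\bar z_N)=0$. They are feasible for large $N$, and $J_N(\bar z_N)\to q(z^*)$.

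Suppose that $|z_N-\bar z_N|\ge\varepsilon>0$ along a subsequence. The point $\tilde z_N$ of $[\bar z_N,z_N]$ at distance $\varepsilon$ from $\bar z_N$ is feasible, and $J_N(\tilde z_N)\le J_N(\bar z_N)$. Any limit point $\tilde z$ therefore satisfies
$$\tilde z\in\mathcal C,\qquad h(\tilde z)=0,\qquad q(\tilde z)\le q(z^*),\qquad |\tilde z-z^*|=\varepsilon.$$
This contradicts the uniqueness of $z^*$. Hence $z_N\to z^*$.

Finally, $q_N(z_N)\le J_N(z_N)\le J_N(\bar z_N)$, so $J_N(z_N)=O_{\mathbb P}(1)$. It follows that
$$\sqrt N(v_N-v)=\sqrt N\big(\ell_N(u)-\ell(u)\big)+\lambda h_N(0)+o_{\mathbb P}(1),$$
which gives the second limit. $\square$

**Remark 3.10.** These theorems say nothing about one prescribed level. They apply with probability one if the level is drawn uniformly from any subinterval of $I$, however short. Perturbing the capital instead would not work: in the examples below, non-uniqueness persists for every $K\in(0,1]$.

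## 4 Examples

### 4.1 Context

In this section $L=-\gamma^TX$ and $K=1$. We use the link between CVaR optimization and quantile regression [2].

Let $(T,Z)\in\mathbb R\times\mathbb R^{d-1}$ be a bounded random vector with a density and with $\mathbb EZ=0$. Fix $b_{\max}>0$. Call a level $\alpha$ *flat* if there is an event $A$ such that:

- $\mathbb P(A)=1-\alpha$ and $\mathbb E[Z\mathbf 1_A]=0$;
- for two distinct vectors $b$ with $|b|\le b_{\max}$, the event $A$ is a.s. of the form $\{T-b^TZ>t_b\}$.

**Lemma 4.1.** *For every $\alpha_0\in(0,1)$, there are an invertible affine image $X$ of $(T,Z)$ and a box $\Gamma$ such that $[\alpha_0,1)\subset I$ and the optimal portfolio is non-unique at every flat level $\alpha\ge\alpha_0$.*

*Proof.* Let $b^1,\dots,b^d$ be the vertices of a simplex $\Sigma\subset\mathbb R^{d-1}$ containing the ball of radius $b_{\max}$. Put $D_\alpha(b)=CVaR_\alpha(T-\mathbb ET-b^TZ)$. This is positive, as the CVaR of a centred non-constant variable. Set
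$$m=\tfrac12\min_\Sigma D_{\alpha_0},\qquad X_i=m-(T-\mathbb ET)+(b^i)^TZ,\qquad\Gamma=[0,2/m]^d.$$
Parametrize $\gamma\ne0$ by $s=\sum_i\gamma_i$ and $b=s^{-1}\sum_i\gamma_ib^i\in\Sigma$. Then $\ell(\gamma)=-ms$ and $C_\alpha(\gamma)=s(D_\alpha(b)-m)$.

For $\alpha\ge\alpha_0$, the constraint reads $s\le1/(D_\alpha(b)-m)$, and this bound is at most $1/m$. So the upper bounds are never reached, $\alpha\in I$, and the optimal portfolios correspond exactly to the minimizers of $D_\alpha$ on $\Sigma$. At a flat level, every $b$ satisfies
$$D_\alpha(b)\ge\mathbb E(T-\mathbb ET-b^TZ\mid A)=\mathbb E(T-\mathbb ET\mid A),$$
with equality for the two given vectors. $\square$

### 4.2 Bounded density case

The simplest example has $d=2$. Take $(T,Z)$ uniform on the bow tie
$$\{(t,z):\ |z|\le|t|,\ -\sqrt\alpha\le t\le\sqrt{1-\alpha}\}.$$
For $|b|<1$, the event $\{T-bZ>0\}$ equals $\{T>0\}$ a.s., so $\alpha$ is flat. The resulting problem satisfies assumptions (P1) to (P9) of [11] and has a segment of optimal portfolios. The general case pinches the support at many places at once.

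*Proof of Theorem 3.3(ii).* Write $F=\bigcup_nF_n$ with each $F_n$ thin and non-empty. The function $\operatorname{dist}(t,F_n)^{-1/2}$ is integrable on $(0,1)$, since $\overline{F_n}$ is null and a gap of length $l$ contributes $2\sqrt{2l}$. Choose $c_n>0$ so small that
$$\psi(t)=1+\sum_nc_n\operatorname{dist}(t,F_n)^{-1/2}$$
is integrable, and put $\Psi(t)=\int_0^t\psi$. Let $U$ and $V$ be independent and uniform on $(0,1)$ and $[-1,1]^{d-1}$. Define
$$T=\Psi(U),\qquad Z=\big(V_1/\psi(U),V_2,\dots,V_{d-1}\big).$$
The density of $T$ is $1/\psi\circ\Psi^{-1}$, and the conditional density of $Z_1$ is $\frac12\psi\circ\Psi^{-1}$ on its support. Hence $(T,Z)$ is uniform on a bounded set. Its support contains $[0,\Psi(1)]\times\{0\}$ and is stable under contractions of $z$, so it is connected.

Let $\alpha\in F_n$. Then $\psi(t)\ge c_n|t-\alpha|^{-1/2}$ for all $t$, and therefore
$$|T-\Psi(\alpha)|\ge2c_n|U-\alpha|^{1/2}\ge2c_n^2/\psi(U)\ge2c_n^2|Z_1|.$$
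For $|b_1|<2c_n^2$, the event $\{T-b_1Z_1>\Psi(\alpha)\}$ thus equals $\{U>\alpha\}$ a.s. The vector $Z$ is centred on this event, so $\alpha$ is flat. Lemma 4.1 concludes. $\square$

### 4.3 Unbounded density case

*Proof of Theorem 3.4(iii).* We build an atomic measure $\nu$ in the $(s,t)$ plane and a Cantor family of lines that avoid its atoms. The variable $s$ will be centred below each line, and the masses below the lines will fill most of $(0,1)$. We then thicken the atoms.

*Step 1: the lines.* Fix a small $\delta>0$. Choose integers $R_k\ge2$, $k\ge1$, with $\sum_kk/R_k\le\delta$. Put $R_{-1}=R_0=1$ and $\Pi_k=R_1\cdots R_k$. Choose
$$1=\sigma_{-1}<\sigma_0<\sigma_1<\dots\le1+\delta,\qquad s_m=(-1)^m\sigma_m.$$
For a sequence of digits $\omega_k\in\{0,\dots,R_k-1\}$, $k\ge1$, consider the line $t=c_\omega(s)$, where
$$c_\omega(s)=\sum_{k\ge1}\omega_k\epsilon_k\,(1-s/s_k).$$
Since $\inf_{m\ne k}|1-s_m/s_k|>0$ for each $k$, we can take $\epsilon_k>0$ decreasing so fast that
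$$\epsilon_k|1-s_m/s_k|>3\sum_{j>k}R_j\epsilon_j\qquad\text{for all }m\ne k.\tag{4.1}$$

The value $c_\omega(s_m)$ does not depend on the digit $\omega_m$. Group these values according to the digits $\omega_k$ with $k\le m+2$ and $k\ne m$. By (4.1), the $\Pi_{m+2}/R_m$ groups lie in disjoint closed intervals. They are ordered lexicographically, with the order of digit $k$ reversed when $1-s_m/s_k<0$. The sign of $1-s_m/s_k$ is $+1$ for $k>m$ and $-(-1)^{m+k}$ for $k<m$.

*Step 2: the atoms.* The equations
$$\beta_j=1+\sum_{m\ge j+3}(m-j-2)\,\beta_m/R_m,\qquad j\ge-1,$$
define a contraction on bounded sequences. Their solution satisfies $1\le\beta_j\le1/(1-\delta)$ and
$$\beta_{k-2}-\beta_{k-1}=\sum_{m>k}\beta_m/R_m,\qquad k\ge1.\tag{4.2}$$
For each $m\ge-1$, put on the vertical line $s=s_m$ one atom of mass $\beta_m/(\sigma_m\Pi_{m+2})$ in each gap between consecutive groups. Let $\nu$ be the sum of all these atoms. The columns $m=-1$ and $m=0$ each have mass $1+O(\delta)$. The other columns have total mass $O(\delta)$.

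Let $B_\omega=\{t<c_\omega(s)\}$. The number of atoms of column $m$ in $B_\omega$ is the lexicographic rank of the group of $\omega$, counted from $0$. Their mass is therefore affine in the digits. The coefficient of $\omega_k$ is

- $\beta_m/(\sigma_m\Pi_k)$ for $k\in\{m+1,m+2\}$;
- $-(-1)^{m+k}\beta_m/(\sigma_mR_m\Pi_k)$ for $k<m$;
- zero otherwise.

Summing over $m$, the coefficient of $\omega_k$ in $\int_{B_\omega}s\,d\nu$ is
$$\frac{(-1)^k}{\Pi_k}\Big(\beta_{k-2}-\beta_{k-1}-\sum_{m>k}\frac{\beta_m}{R_m}\Big),$$
which vanishes by (4.2). So this integral does not depend on $\omega$. It is $O(\delta)$, because for $\omega=0$ no atom of the columns $-1$ and $0$ lies in $B_\omega$. We also have $\int s\,d\nu=O(\delta)$. Adding one atom of mass $O(\delta)$ below all the lines and one above, both with $|s|=1$, we arrange that
$$\int_{B_\omega}s\,d\nu=0\ \text{ for all }\omega,\qquad\int s\,d\nu=0,\qquad\nu(\mathbb R^2)=2+O(\delta).\tag{4.3}$$

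*Step 3: the levels.* The same summation gives $\nu(B_\omega)=\text{const}+\sum_k\omega_kp_k/\Pi_k$, where
$$p_k=\frac{\beta_{k-2}}{\sigma_{k-2}}+\frac{\beta_{k-1}}{\sigma_{k-1}}-\sum_{m>k}(-1)^{m+k}\frac{\beta_m}{\sigma_mR_m}.$$
Since $(\sigma_m)$ is increasing, (4.2) yields
$$\sigma_k(p_k-p_{k+1})\ge\beta_{k-2}-\beta_k-\sum_{m>k}\frac{\beta_m}{R_m}-\sum_{m>k+1}\frac{\beta_m}{R_m}=0.$$
So $(p_k)$ is non-increasing, with limit $p_\infty\ge2/(1+\delta)$.

Fixing the first $n$ digits confines $\nu(B_\omega)$ to an interval of length
$$\sum_{k>n}(R_k-1)p_k/\Pi_k\in\big[\,p_\infty/\Pi_n,\ p_n/\Pi_n\,\big].$$
By the upper bound and induction on $n$, these $\Pi_n$ intervals have disjoint interiors. By the lower bound, their union has measure at least $p_\infty$. These unions decrease to the set of values of $\nu(B_\omega)$. Consequently, the levels $\alpha(\omega)=\nu(B_\omega)/\nu(\mathbb R^2)$ form a compact set of measure $1-O(\delta)$.

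*Step 4: thickening.* Each atom $(s,t)$ satisfies $\inf_\omega|t-c_\omega(s)|>0$, and the slopes of the lines are bounded. Replace the atom by the same mass spread uniformly on a ball of $\mathbb R^d$ centred at $(T,Z)=(t,s,0,\dots,0)$. Take the radius at most $1$, and so small that the ball meets none of the hyperplanes
$$\{T=c_\omega(Z_1)+b_2Z_2\},\qquad|b_2|\le1.$$
This is where $d\ge3$ is used. After normalization, we obtain a bounded vector $(T,Z)$ with a density and $\mathbb EZ=0$.

Up to a null set, the event $A=\{T>c_\omega(Z_1)+b_2Z_2\}$ does not depend on $b_2\in[-1,1]$. It has probability $1-\alpha(\omega)$. By (4.3) and the symmetry of the balls, $\mathbb E[Z\mathbf 1_A]=0$. So every $\alpha(\omega)$ is flat, for a common $b_{\max}$. We conclude by Lemma 4.1 with $\alpha_0=\delta$ and $\delta$ small. $\square$

## 5 Appendix

### 5.1 Proof of Theorem 3.8

We show that the hyperplanes $H_\alpha$ move with finite non-zero speed at almost every level. It follows that almost all of them consist essentially of Lebesgue points of $f$. We use two published results.

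- **Stepanov's theorem** [7, 3.1.9]. A map on an interval is differentiable at almost every point $\alpha$ where $\limsup_{\alpha'\to\alpha}|w_{\alpha'}-w_\alpha|/|\alpha'-\alpha|<\infty$.
- **Serrin and Varberg** [14]. If a real function is differentiable at every point of a set $E$ and maps $E$ onto a null set, then its derivative vanishes almost everywhere on $E$.

Summing (H3) over the shells $2^jR\le|Y|<2^{j+1}R$ gives, for all $\varepsilon>0$ and $R\ge1$,
$$\mathbb E\big[|Y|\,\mathbf 1_{\{|\phi_\alpha|\le\varepsilon|Y|,\ |Y|\ge R\}}\big]\le\sum_{j\ge0}(2^jR)^{-1-\eta}\,C\,2^{j+1}R\,\varepsilon=C'\varepsilon R^{-\eta}.\tag{5.1}$$

*Step 1: finite speed and uniqueness.* Let $\alpha$ be a point where $\kappa$ is differentiable. Almost every level is such a point. By (3.3), there is $c>0$ such that, for $\alpha'$ close to $\alpha$ and $r=c|\alpha-\alpha'|$,
$$\mathbb P(|\phi_\alpha|\le r,\ |\phi_{\alpha'}|\le r)\ge r/(2c).$$
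By (H3), $\mathbb P(|\phi_\alpha|\le r,|X|>R)\le CrR^{-2}$. Fixing $R$ large, we get
$$\mathbb P(|\phi_\alpha|\le r,\ |\phi_{\alpha'}|\le r,\ |X|\le R)\ge r/(4c).\tag{5.2}$$

Let $\vartheta\in[0,\pi/2]$ be the angle between $\theta_\alpha$ and $\theta_{\alpha'}$. The region in (5.2) has volume at most $4(2R)^{d-2}r^2/\sin\vartheta$, and $f$ is bounded on it. Hence $\sin\vartheta=O(r)$. The region is non-empty, so $|t_\alpha-t_{\alpha'}|\le2r+R|\theta_\alpha-\theta_{\alpha'}|$. Therefore
$$|w_{\alpha'}-w_\alpha|=O(|\alpha'-\alpha|).\tag{5.3}$$

Now change the choice of solution and multiplier at the level $\alpha$ only. By (3.1), the new value of $\kappa(\alpha)$ lies between the one-sided limits of $\kappa$, so it is unchanged. Then (5.3) also holds for the new choice, so $w_\alpha=\lim_{\alpha'\to\alpha}w_{\alpha'}$ is unchanged. Thus $u_\alpha=Kw_\alpha/g_\alpha(w_\alpha)$ and $\lambda_\alpha=(1-\alpha)(K-\zeta_\alpha)/\kappa(\alpha)$ are unique.

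*Step 2: non-zero speed.* By (5.3) and Stepanov's theorem, $w$ is differentiable almost everywhere. On $A_\alpha\triangle A_{\alpha'}$ we have $|\phi_\alpha|\le|w_\alpha-w_{\alpha'}||Y|$. Since $|Y|\ge1$, (5.1) with $R=1$ gives
$$|\alpha-\alpha'|\le\mathbb P(A_\alpha\triangle A_{\alpha'})\le C'|w_\alpha-w_{\alpha'}|.$$
So the derivative of $w$ does not vanish.

*Step 3: Lebesgue points.* Some coordinate of $\theta_\alpha$ is positive. By symmetry, it suffices to treat the levels with $\theta_{\alpha,d}>0$. Write $x=(x',x_d)$. Then $H_\alpha$ is the graph $x_d=c_\alpha(x')$ of an affine function, whose coefficients are smooth coordinates for $w_\alpha$. By Step 2, for almost every $\alpha$ the affine function $\partial_\alpha c_\alpha$ is not identically zero. It is therefore non-zero at almost every $x'$.

Let $\mathcal N$ be the set of points $(x',x_d)$ such that $x_d$ is not a Lebesgue point of $f(x',\cdot)$. Each section $\mathcal N_{x'}$ is null. Apply the result of Serrin and Varberg to $\alpha\mapsto c_\alpha(x')$. It shows that, for each $x'$, the set
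$$\{\alpha:\ c_\alpha(x')\in\mathcal N_{x'},\ \partial_\alpha c_\alpha(x')\text{ exists and is non-zero}\}$$
is null. By Fubini's theorem, for almost every $\alpha$, the number $c_\alpha(x')$ is a Lebesgue point of $f(x',\cdot)$ for almost every $x'$. Fix such a level and drop the index $\alpha$. Since $f$ is locally bounded, dominated convergence gives, for all $R,S>0$,
$$\int_{|x'|\le R}\int_{|s|\le S}\big|f(x',c(x')+\varepsilon s)-f(x',c(x'))\big|\,ds\,dx'\xrightarrow[\varepsilon\to0]{}0.\tag{5.4}$$

*Step 4: the expansion.* Fix $z$ and put
$$\rho_\varepsilon(x)=((w+\varepsilon z)^Ty)^+-(w^Ty)^+-\varepsilon z^Ty\,\mathbf 1_{\{w^Ty>0\}}.$$
We have $0\le\rho_\varepsilon\le\varepsilon|z||y|\mathbf 1_{\{|w^Ty|\le\varepsilon|z||y|\}}$. By (5.1), the region $|x'|>R$ contributes at most $C'|z|^2R^{-\eta}$ to $\varepsilon^{-2}\mathbb E\rho_\varepsilon(X)$.

On $|x'|\le R$, substitute $x_d=c(x')+\varepsilon s$, so that $w^Ty=-\varepsilon\theta_ds$. Let $b(x')$ be the value of $z^Ty$ at $s=0$. For small $\varepsilon$, the function $\rho_\varepsilon/\varepsilon$ vanishes outside a fixed bounded range of $s$. It converges uniformly to
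$$(b-\theta_ds)^+-(-\theta_ds)^+-b\,\mathbf 1_{\{s<0\}},$$
whose integral in $s$ is $b^2/(2\theta_d)$. Use (5.4), then let $R\to\infty$. Since $d\sigma=dx'/\theta_d$, we obtain
$$\varepsilon^{-2}\,\mathbb E\rho_\varepsilon(X)\longrightarrow\frac12\int_H(z^Ty)^2f\,d\sigma<\infty.$$
The stated expansion at $u=|\gamma|w$ follows by homogeneity.

*Step 5: the kernel.* By (5.4),
$$r^{-1}\,\mathbb P(|\phi|\le r,\ |X'|\le R)\xrightarrow[r\to0]{}2\int_{H\cap\{|x'|\le R\}}f\,d\sigma,$$
where $X'=(X_1,\dots,X_{d-1})$. By (5.2), this limit is positive for large $R$. If $z^TQz=0$, the affine function $x\mapsto z^Ty$ therefore vanishes on a subset of $H$ of positive surface measure. It then vanishes on all of $H$, which means that $z\in\mathbb Ru$. Conversely, $Qu=0$ because $u^Ty=0$ on $H$. $\square$

### 5.2 Proof of Theorem 3.4(ii)

Let $d=2$ and $\alpha\in\mathcal E$, with $u^0,u^1$ as in Section 3.2. If $\gamma^0=\gamma^1$, then $|\phi_\alpha|$ is bounded away from zero by (3.4). By (3.3), $\kappa$ is then discontinuous at $\alpha$, which happens at only countably many levels.

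Otherwise, $\gamma^0$ and $\gamma^1$ span an open cone of $\mathbb R^2$, and all positive combinations of $u^0$ and $u^1$ have the same tail event. Choose two linearly independent rational vectors $\theta^1,\theta^2$ in this cone. Let $W_i=-(\theta^i)^TX$, with distribution function $F_i$, and put $U_i=F_i(W_i)$. Then $\alpha$ belongs to the closed subset of $(0,1)$
$$D=\big\{p:\ \{U_1>p\}=\{U_2>p\}\ \text{a.s.}\big\}.$$
There are countably many rational pairs, so it suffices to show that each such $D$ is null.

Using a countable dense subset of $D$, we see that a.s. no point of $D$ lies strictly between $U_1$ and $U_2$. All but countably many points of $D$ are two-sided accumulation points of $D$. Hence $U_1=U_2$ a.s. on $\{U_1\in D\}$. Since $U_1$ is uniform, the measure of $D$ is at most $\mathbb P(U_1=U_2)$.

Except for countably many values of $U_1$, the equation $F_2(W_2)=U_1$ determines $W_2$ from $W_1$. As $(W_1,W_2)$ has a density, $\mathbb P(U_1=U_2)=0$. $\square$
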